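# The Limits of Tractable TBox Reasoning with Value Restrictions: Horn-$\mathcal{FL}_0$ with Fixed Additional Axioms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subsumption in the Description Logic $\mathcal{FL}_0$ is ExpTime-complete w.r.t. general TBoxes, but polynomial w.r.t. Horn-$\mathcal{FL}_0$ TBoxes. We determine how far this tractability result extends when a fixed TBox $\mathcal S$ is added to an arbitrary Horn-$\mathcal{FL}_0$ TBox, in which we allow top and bottom. For every $\mathcal{FL}_\bot$ TBox $\mathcal S$, the resulting subsumption problem is in PTime or PSpace-hard. The two cases are separated by a model-theoretic condition, and deciding this condition is ExpTime-complete. If all axioms of $\mathcal S$ have bottom as their right-hand side, as the additional axioms of Horn-$\mathcal{FL}_\bot^+$ do, we obtain an effective trichotomy: the problem is in PTime, PSpace-complete, or ExpTime-complete. Each case occurs for a single axiom. Beyond this fragment, we associate with every finite group a TBox whose problem is PSpace-complete if the group is solvable and ExpTime-complete otherwise.

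## 1 Introduction

Description Logics (DLs) represent the terminology of an application domain by a TBox, which is a finite set of general concept inclusions (GCIs). The DL $\mathcal{FL}_0$ builds concepts from conjunctions and value restrictions, and $\mathcal{FL}_\bot$ adds the top and the bottom concept. For example, the GCI $\mathit{Vegan}\sqsubseteq\forall\mathit{ingredient}.\mathit{Vegan}$ passes information from a dish to its ingredients. The GCI $\mathit{Dish}\sqcap\forall\mathit{ingredient}.\mathit{Vegan}\sqsubseteq\mathit{Vegan}$ passes information in the opposite direction.

GCIs of the second kind make reasoning hard. Subsumption w.r.t. general $\mathcal{FL}_0$ TBoxes is ExpTime-complete (Baader et al. 2005; Hofmann 2005); see Henne et al. (2026) for a recent treatment of this logic and its extensions. In Horn-$\mathcal{FL}_0$, which has no value restrictions on left-hand sides, consistency is tractable (Krötzsch et al. 2007). In their paper on the $\mathcal{FL}_o\mathit{wer}$ reasoner, Baader et al. (2022, Theorems 4.1–4.3) prove three further results:

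- Subsumption of arbitrary $\mathcal{FL}_0$ concepts w.r.t. Horn-$\mathcal{FL}_0$ TBoxes is PTime-complete.
- With GCIs $A\sqcap\forall r.B\sqsubseteq\bot$ in addition, subsumption of concept names is PSpace-complete.
- With GCIs $\forall\sigma_1.A_1\sqcap\dots\sqcap\forall\sigma_n.A_n\sqsubseteq\bot$ for role words $\sigma_i$, which yield the logic Horn-$\mathcal{FL}_\bot^+$, subsumption is ExpTime-complete.

In these lower bounds, the additional GCIs are part of the input. They therefore do not tell us whether a given small set of such GCIs can safely be combined with a large Horn-$\mathcal{FL}_0$ TBox. The answer depends on details of the axioms, as the following consequences of our results show.

| | Fixed additional GCI | Subsumption |
|---|---|---|
| $\mathcal S_1$ | $A\sqcap\forall r.A\sqcap\forall s.A\sqsubseteq\bot$ | in PTime |
| $\mathcal S_2$ | $\forall r.A\sqcap\forall s.A\sqsubseteq\bot$ | PSpace-complete |
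| $\mathcal S_3$ | $\forall r.\forall r.A\sqcap\forall s.A\sqsubseteq\bot$ | ExpTime-complete |

In this paper, we extend the tractability result to all fixed $\mathcal{FL}_\bot$ TBoxes with a property that we call prunability, and we prove PSpace-hardness for every other one. Unless PTime equals PSpace, no further fixed $\mathcal{FL}_\bot$ TBox can thus be added. For the additional axioms of Horn-$\mathcal{FL}_\bot^+$, we show that the three complexities in the table are the only ones that occur.

The closest classification known to us is due to Lutz and Sabellek (2019). They show that every ontology-mediated conjunctive query based on $\mathcal{EL}$ is in $\mathrm{AC}^0$, NL-complete, or PTime-complete in data complexity. We follow their plan of proving that either a hardness gadget or a better algorithm exists. Our input, however, is a TBox rather than an ABox. It describes an infinite tree succinctly, and it can react to what the fixed axioms derive. Moreover, our PSpace algorithm has to handle derivations that branch without bound, as those for $\mathcal S_2$ do, whereas their middle case is characterized by bounded pathwidth.

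Section 2 introduces the problem and our basic tools. In Section 3, we prove the dichotomy and show that prunability is ExpTime-complete. Section 4 proves the trichotomy, and Section 5 presents the TBoxes obtained from finite groups.

## 2 Preliminaries on $\mathcal{FL}_\bot$ and its Horn Fragments

We first define the problems to be classified, and then show how Horn TBoxes can describe trees.

### 2.1 Syntax, Semantics, and Tree Models

**Syntax.** Let $\mathsf{N_C}$ and $\mathsf{N_R}$ be the sets of concept and role names. The $\mathcal{FL}_\bot$ concepts are built from concept names, $\top$, and $\bot$ using $C\sqcap D$ and $\forall r.C$. An *atom* is a concept $\forall\sigma.A$ with $\sigma\in\mathsf{N_R^*}$ and $A\in\mathsf{N_C}\cup\{\bot\}$, where $\forall\sigma$ abbreviates nested value restrictions. Its *depth* is $|\sigma|$.

Every concept can be rewritten in polynomial time as a possibly empty conjunction of atoms. We may thus write GCIs as $\alpha_1\sqcap\dots\sqcap\alpha_n\sqsubseteq\beta$, with atoms $\alpha_i$ as *premises* and an atom $\beta$ as *conclusion*. A *constraint* is a GCI with conclusion $\bot$.

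A *Horn TBox* consists of GCIs $A\sqcap B\sqsubseteq C$ and $A\sqsubseteq\forall r.B$ with $A,B,C\in\mathsf{N_C}\cup\{\top,\bot\}$. This is Horn-$\mathcal{FL}_0$ with $\top$ and $\bot$, as in Krötzsch et al. (2007). Every Horn-$\mathcal{FL}_\bot^+$ TBox is the union of a Horn TBox and a set of constraints.

**Semantics.** Interpretations and models are defined as usual. In particular, an element satisfies $\forall r.C$ if all its $r$-successors satisfy $C$. We write $C\sqsubseteq_{\mathcal T}D$ if $C^{\mathcal I}\subseteq D^{\mathcal I}$ in every model $\mathcal I$ of $\mathcal T$.

**Definition 2.1.** For a fixed $\mathcal{FL}_\bot$ TBox $\mathcal S$, the problem $\mathrm{Sub}(\mathcal S)$ is to decide, given a Horn TBox $\mathcal H$ and $\mathcal{FL}_\bot$ concepts $C,D$, whether $C\sqsubseteq_{\mathcal S\cup\mathcal H}D$.

The input may use the symbols of $\mathcal S$ as well as others. The problem is always in ExpTime, since this holds for subsumption in $\mathcal{FL}_\bot$. For upper bounds, it suffices to consider questions of the form $Q\sqsubseteq\forall\sigma.B$ with $Q\in\mathsf{N_C}$. Indeed, the atoms of $D$ can be treated separately, and $Q\sqsubseteq C$ can be flattened into Horn GCIs.

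**Trees.** A *tree* $\mathcal I$ is a prefix-closed subset of $\mathsf{N_R^*}$, possibly empty or infinite, in which each node $x$ has a label $\mathcal I(x)\subseteq\mathsf{N_C}$. A non-empty tree is an interpretation in which $xr$, if present, is the only $r$-successor of $x$. The subtree at $x$ is denoted by $\mathcal I_x$. A tree is *regular* if it has finitely many distinct subtrees. A *pruning* of $\mathcal I$ is its restriction to a prefix-closed subset.

If $x\sigma$ is a node and $A\notin\mathcal I(x\sigma)$, we call $x\sigma$ the *witness* of $\forall\sigma.A$ at $x$. An atom is false at $x$ iff it has a witness there. It remains false in a pruning iff this witness is kept. In particular, Horn TBoxes are preserved under non-empty prunings.

The following is a variant of the functional model property of $\mathcal{FL}_0$ (see Baader et al. 2022, Section 2).

**Lemma 2.1.** *If $C\not\sqsubseteq_{\mathcal T}D$, then some tree over the symbols of $\mathcal T$, $C$, and $D$ is a model of $\mathcal T$ whose root satisfies $C$ but not $D$.*

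*Proof.* Take a model with an element $d$ that satisfies $C$ but not $D$. Let $E_x$ be the set of elements reachable from $d$ along the word $x$. The nodes of the tree are the words $x$ with $E_x\neq\emptyset$, and the label of $x$ consists of the names that hold throughout $E_x$. Then $x$ satisfies an atom, and hence a concept, iff all elements of $E_x$ do. The claim follows. ∎

Given $\mathcal S$, let $\Sigma$ and $R$ be its sets of concept and role names. Let $\mathsf{At}$ be the least set that contains $\bot$, the atoms of $\mathcal S$, and all $\forall r.\bot$ with $r\in R$, and that contains $\alpha$ whenever it contains $\forall r.\alpha$. We set $m=|\mathsf{At}|$ and let $k$ be the maximal depth of an atom in $\mathsf{At}$.

A *tree model* is a tree over $\Sigma$ and $R$ that is a model of $\mathcal S$. A *submodel* of a tree is a non-empty pruning that is a model of $\mathcal S$. The *type* of a tree is the set of atoms in $\mathsf{At}$ that are *false* at its root, and the empty tree has type $\emptyset$. The type of a non-empty tree $\mathcal I$ is determined by $\mathcal I(\epsilon)$ and the types of the $\mathcal I_r$ with $r\in R$. It determines in turn whether the root satisfies $\mathcal S$.

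### 2.2 Describing Trees by Horn TBoxes

A *generator* $G$ consists of a start state $q_0\in\{0,1\}^n$ and a Boolean circuit. For each state $q$, the circuit computes successor states $q\cdot r$ for $r\in R$ and an output $\lambda(q)\in2^\Sigma\cup\{\dagger\}$. The nodes of the tree $\mathcal I_G$ are the words $x\in R^*$ such that $\lambda(q_0\cdot y)\ne\dagger$ for all prefixes $y$ of $x$, including $x$ itself. The label of $x$ is $\lambda(q_0\cdot x)$. We write $G_x$ for $G$ with start state $q_0\cdot x$.

**Lemma 2.2.** *From $G$, one can compute in polynomial time a concept name $Q$ and Horn TBoxes $\mathcal H_G,\mathcal H_G^=$ such that the following holds for all non-empty trees $\mathcal J$ over $\Sigma$ and $R$. By adding names outside $\Sigma$, with $Q$ at the root, $\mathcal J$ can be made*

1. *a model of $\mathcal H_G$ iff every node $x$ of $\mathcal J$ is a node of $\mathcal I_G$ with $\mathcal I_G(x)\subseteq\mathcal J(x)$;*
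2. *a model of $\mathcal H_G^=$ iff $\mathcal J$ is a pruning of $\mathcal I_G$.*

*Proof.* We may assume that all gates are binary. For each input or gate $g$ and each bit $b$, take a fresh name $X_{g,b}$. The TBox $\mathcal H_G$ contains

- $Q\sqsubseteq X_{i,b}$ if the $i$th bit of $q_0$ is $b$;
- $X_{g_1,b_1}\sqcap X_{g_2,b_2}\sqsubseteq X_{g,b}$ for each row of the truth table of a gate $g$ with arguments $g_1,g_2$;
- $X_{g,b}\sqsubseteq\forall r.X_{i,b}$ if $g$ computes the $i$th bit of $q\cdot r$;
- $X_{g,1}\sqsubseteq\bot$ if $g$ computes whether $\lambda(q)=\dagger$;
- $X_{g,1}\sqsubseteq A$ if $g$ computes whether $A\in\lambda(q)$.

To obtain $\mathcal H_G^=$, we also add $X_{g,0}\sqcap A\sqsubseteq\bot$ in the last case. These GCIs force at each node $x$ the names that describe the evaluation of the circuit on $q_0\cdot x$. Hence the stated conditions are necessary. Adding exactly these names shows that they are sufficient. ∎

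For $w\in R^*$ and a fresh name $B$, the two lemmas yield
$$Q\not\sqsubseteq_{\mathcal S\cup\mathcal H_G^=}\forall w.B\quad\text{iff}\quad w\text{ belongs to a submodel of }\mathcal I_G.\tag{1}$$

In the other direction, a Horn TBox $\mathcal H$ defines two operations on sets $L$ of names. Here we treat $\bot$ as a name and $\top$ as a member of every set. The set $\mathsf{cl}(L)$ is the closure of $L$ under the role-free GCIs of $\mathcal H$, and
$$\mathsf{push}_r(L)=\{B\mid A\sqsubseteq\forall r.B\in\mathcal H,\ A\in L\}.$$

## 3 A Dichotomy for Fixed $\mathcal{FL}_\bot$ TBoxes

A Horn TBox can run a Turing machine along a role path, but it cannot force the path to exist. We show that $\mathrm{Sub}(\mathcal S)$ is hard if $\mathcal S$ can force an infinite path, and tractable otherwise.

### 3.1 Prunable TBoxes

**Definition 3.1.** The TBox $\mathcal S$ is *prunable* if every node of every tree model belongs to a finite submodel.

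**Example 3.1.** The TBox $\mathcal S_1$ is prunable. We keep the path to the given node and, for each node of this path labeled with $A$, one child not labeled with $A$. The TBoxes $\mathcal S_2$ and $\mathcal S_3$ are not prunable, since they have tree models, but no finite ones.

Suppose that we cut a tree model at some depth, and then repair each violated GCI by deleting the witness of its conclusion. Deletions can travel both upwards and downwards. We record their order locally, in the manner of crossing sequences, and apply type elimination (Pratt 1979) to these records. In this subsection, we assume without loss of generality that $\mathcal S$ contains the tautologies $\bot\sqsubseteq\forall r.\bot$ for all $r\in R$.

**Definition 3.2.** Consider a tuple $(F,E,\preceq,P)$, where $P\subseteq E\subseteq F\subseteq\mathsf{At}$ and $\preceq$ is a total preorder on $E$. An atom $\beta\in E$ is *justified* if $\mathcal S$ has a GCI with conclusion $\beta$ such that each of its premises in $F$ belongs to $E$ and is strictly below $\beta$. Let $P^+$ consist of $P$ and the justified atoms, and let $F_0$ be the set of atoms of depth $0$ in $F$. The tuple is a *tile* if the following hold.

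- **T1** We have $\bot\in F$, and $\forall r.\alpha\in F$ implies $\forall r.\bot\in F$. Every GCI of $\mathcal S$ with conclusion in $F$ has a premise in $F$.
- **T2** If $F_0\cap E\ne\emptyset$, then $F_0\subseteq E$, all members of $F_0$ are $\preceq$-equivalent, and $F_0\cap P^+\neq\emptyset$.

A tile is *initial* if $P=\emptyset$ and $E\neq\emptyset$. A tile $(F',E',\preceq',P')$ is an *$r$-successor* of $(F,E,\preceq,P)$ if $P'=\{\alpha\mid\forall r.\alpha\in P^+\}$ and, for all $\forall r.\alpha,\forall r.\beta\in\mathsf{At}$,
$$\alpha\in F'\Leftrightarrow\forall r.\alpha\in F,\qquad\alpha\in E'\Leftrightarrow\forall r.\alpha\in E,\qquad\alpha\preceq'\beta\Leftrightarrow\forall r.\alpha\preceq\forall r.\beta.$$

Intuitively, $F$ is the type of a node, $E$ contains the atoms whose witnesses get deleted, and $\preceq$ is the order of deletion. The set $P$ contains the atoms whose deletion has been justified at a proper ancestor.

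There are at most $N=(2m+2)^m$ tiles. Let $T_0$ be the set of all tiles. Let $T_{i+1}$ consist of the tiles in $T_i$ that have an $r$-successor in $T_i$ for every $r$ with $\forall r.\bot\in F$. Then $T_N=T_{N+1}$.

**Lemma 3.1.** *If $T_N$ contains an initial tile, then some regular tree model has a node that belongs to no finite submodel.*

*Proof.* Fix the required successors in $T_N$ for each tile of $T_N$, and unfold them from the initial tile. This assigns a tile $(F_x,E_x,\preceq_x,P_x)$ to each node $x$ of a regular tree, in which $xr$ exists iff $\forall r.\bot\in F_x$. We label $x$ with $\Sigma\setminus F_x$. By induction on the depth of atoms, the subtree at $x$ has type $F_x$. By T1, we have a tree model.

Next, we choose rational numbers $\tau(x,\alpha)$ for $\alpha\in E_x$. We require that $\tau(x,\cdot)$ induces $\preceq_x$, and that $\tau(x,\forall r.\alpha)=\tau(xr,\alpha)$ whenever $\forall r.\alpha\in E_x$. This can be done top-down, because the numbers inherited by a child agree with its preorder and $\mathbb Q$ is dense without endpoints.

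Call a node $y$ *doomed* if $\bot\in E_y$, and set $\tau(y)=\tau(y,\bot)$ in this case. By T2, the witness $y$ of any $\alpha\in E_x$ is doomed and satisfies $\tau(y)=\tau(x,\alpha)$. Since $E_\epsilon\neq\emptyset$, there is a doomed node.

Assume that a finite submodel contains a doomed node, and choose such a node $y$ with minimal $\tau(y)$. By T2, $P_y^+$ contains an atom of depth $0$. We trace this atom upwards through the sets $P$. Since $P_\epsilon=\emptyset$, we find a prefix $x$ of $y$ and an atom that is justified at $x$ and has the witness $y$. All witnesses at $x$ of premises of the justifying GCI are doomed and have smaller numbers than $y$. Thus none of them is in the submodel, which therefore violates this GCI at $x$. This is a contradiction. ∎

**Lemma 3.2.** *If $T_N$ contains no initial tile, then every tree model has a submodel of depth at most $N$ with the same type.*

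*Proof.* Let $\mathcal I$ be a tree model without such a submodel. Initially, let $K$ be the set of its nodes of depth at most $N$, and set $\tau(y)=0$ for all deeper nodes. We repeat the following step as long as possible. Choose a node $x$ of $\mathcal I$ and a GCI such that, at $x$, the conclusion has a witness $y\in K$, but no premise has a witness in $K$. Remove $y$ from $K$, and set $\tau(y)=i$ if this is the $i$th step.

The final set $K$ is prefix-closed because of the GCIs $\bot\sqsubseteq\forall r.\bot$. It is thus empty or a submodel. By our assumption on $\mathcal I$, some atom of $\mathsf{At}$ has a witness at the root that lies outside $K$.

For a node $x$ with $|x|\le N$, let $F_x$ be the type of $\mathcal I_x$. Let $E_x$ consist of the atoms whose witnesses at $x$ lie outside $K$, and let $\preceq_x$ compare the numbers $\tau$ of these witnesses. Set $P_\epsilon=\emptyset$ and $P_{xr}=\{\alpha\mid\forall r.\alpha\in P_x^+\}$.

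Condition T1 holds because $\mathcal I$ is a model. For T2, note that all atoms of depth $0$ in $F_y$ have the witness $y$. If $y\notin K$, then $y=x\sigma$ was removed because of a GCI with conclusion $\forall\sigma.A$ at some node $x$. This conclusion is justified at $x$, and hence $A\in P_y^+$.

We have thus assigned tiles to all nodes of depth at most $N$, and children carry successor tiles. By induction on $i$, the tile of $x$ is in $T_i$ whenever $|x|\le N-i$. In particular, the tile of the root is an initial tile in $T_N$. ∎

**Lemma 3.3.** *If $T_N$ contains no initial tile, then $\mathcal S$ is prunable and $\mathrm{Sub}(\mathcal S)$ is in PTime.*

*Proof.* Let $\sigma$ be a node of a tree that is a model of $\mathcal S$, possibly with additional symbols. We keep all prefixes $\rho$ of $\sigma$. Consider a child $\rho r$ that is not a prefix of $\sigma$. If $r\notin R$, we delete its subtree. Otherwise, we use Lemma 3.2 to prune its subtree to a submodel with the same type, with roles in $R$, and of depth at most $N$.

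The types at the prefixes of $\sigma$ do not change. We thus obtain a submodel that contains $\sigma$ and is contained in
$$\Delta=\{\rho\pi\mid\rho\text{ is a prefix of }\sigma,\ \pi\in R^{\le N+1}\}.$$
This shows prunability. Since Horn TBoxes are preserved under pruning, it also shows that $Q\not\sqsubseteq_{\mathcal S\cup\mathcal H}\forall\sigma.B$ iff some tree with nodes in $\Delta$ is a countermodel. For fixed $\mathcal S$, the size of $\Delta$ is $O(|\sigma|+1)$.

The existence of such a tree is an instance of propositional Horn satisfiability. For a concept name $A$, the variable $[x,A]$ says that $x$ is absent or labeled with $A$. The variable $[x,\bot]$ says that $x$ is absent. For $x\notin\Delta$, both stand for *true*. We use the clauses $[\epsilon,Q]$ and $\neg[\sigma,B]$, and, for all $x\in\Delta$,
$$[x,\bot]\to[x,A],\qquad[x,\bot]\to[xr,\bot],\qquad\bigwedge_{i=1}^n[x\sigma_i,A_i]\to[x\sigma_0,A_0].$$
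The last clause is included for each GCI $\forall\sigma_1.A_1\sqcap\dots\sqcap\forall\sigma_n.A_n\sqsubseteq\forall\sigma_0.A_0$ of $\mathcal S\cup\mathcal H$. ∎

**Theorem 3.1.** *Let $\mathcal S$ be an $\mathcal{FL}_\bot$ TBox. If $\mathcal S$ is prunable, then $\mathrm{Sub}(\mathcal S)$ is in PTime. Otherwise, $\mathrm{Sub}(\mathcal S)$ is PSpace-hard.*

*Proof.* By Lemmas 3.1 and 3.3, $\mathcal S$ is prunable iff $T_N$ contains no initial tile. This gives the first claim.

For the second, fix a regular tree model $\mathcal I$ and a node $w$ as in Lemma 3.1. Following the idea of the PSpace lower bound of Krötzsch et al. (2007), we run a machine along the role paths. Consider a halting deterministic polynomial-space Turing machine with an input. The states of our generator $G$ are pairs of a subtree of $\mathcal I$ and a configuration. Each transition moves to the respective child and performs one step of the machine, where halting configurations repeat. The output is $\dagger$ if the subtree is empty or the configuration is halting and accepting. Otherwise, it is the root label of the subtree.

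If the machine rejects, then $\mathcal I_G=\mathcal I$. If it accepts, then $\mathcal I_G$ is a finite pruning of $\mathcal I$, and so none of its submodels contains $w$. By (1), the machine accepts iff $Q\sqsubseteq_{\mathcal S\cup\mathcal H_G^=}\forall w.B$. ∎

### 3.2 Deciding Prunability

**Theorem 3.2.** *Deciding whether a given $\mathcal{FL}_\bot$ TBox is prunable is ExpTime-complete.*

*Proof.* The set $T_N$ can be computed in exponential time, which gives the upper bound.

For hardness, we reduce the problem of deciding $A\sqsubseteq_{\mathcal T}B$ for an $\mathcal{FL}_0$ TBox $\mathcal T$ with atoms of depth at most $1$ and names $A,B$ in $\mathcal T$. This problem is ExpTime-hard, and its negative instances have tree countermodels in which every node has a child for every role (Baader et al. 2005; Baader et al. 2022, Theorem 2.1 and Proposition 2.1).

Let $n$ be the number of concept names in $\mathcal T$. For $0\le j\le n$, take fresh names $Y_j,Z_j$ and a copy $r_j$ of each role $r$ of $\mathcal T$. Let $C^j$ be the concept $C$ with each $r$ replaced by $r_j$. For all $j$, all $r$, and all $C\sqsubseteq D\in\mathcal T$, the TBox $\mathcal S_0$ contains
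$$\begin{gathered}
Y_j\sqcap C^j\sqsubseteq D^j,\qquad Z_j\sqsubseteq\forall r_j.\bot,\qquad\top\sqsubseteq\forall r_j.Z_j,\\
\top\sqsubseteq\forall r_j.Y_i\ \ (i<j),\qquad Y_i\sqsubseteq\forall r_j.Y_i,\quad Z_i\sqsubseteq\forall r_j.Z_i\ \ (i>j).
\end{gathered}$$
With $A'=A\sqcap Y_0\sqcap\dots\sqcap Y_n$ and a fresh role $u$, we set
$$\mathcal S=\mathcal S_0\cup\{A'\sqcap\forall u.\bot\sqsubseteq B\}.$$
The *$Y$-value* of a node is the sum of all $2^j$ such that $Y_j$ is in its label, and the *$Z$-value* is defined likewise. In a model of $\mathcal S_0$, the $Z$-value strictly increases along every $r_j$-edge. Paths without $u$ thus have bounded length.

*Assume that $A\sqsubseteq_{\mathcal T}B$.* Let $\Lambda_0$ consist of all sets of concept names of $\mathcal T$. Let $\Lambda_{i+1}$ consist of those sets $X$ for which there are $X_r\in\Lambda_i$ such that a node labeled $X$ with $r$-children labeled $X_r$ satisfies $\mathcal T$. This sequence decreases and is constant from $i=2^n$ on. Every member of $\Lambda_{2^n}$ therefore labels the root of a model of $\mathcal T$. Also, the set of all names belongs to every $\Lambda_i$.

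We claim that, in a tree that is a model of $\mathcal S_0$, the names of $\mathcal T$ at a node of $Y$-value at least $i$ form a set in $\Lambda_i$. For the induction step, take the least $j$ such that the node has $Y_j$. The $Y$-value decreases by at most $1$ along its $r_j$-edges, and missing $r_j$-children can be treated as carrying all names. The GCIs $Y_j\sqcap C^j\sqsubseteq D^j$ then give the claim.

It follows that $A'\sqsubseteq_{\mathcal S_0}B$. Given a node $w$ of a tree model of $\mathcal S$, delete every $u$-child that is not a prefix of $w$, together with its subtree. The result is finite. It is a model of $\mathcal S_0$, and hence of $\mathcal S$. Thus $\mathcal S$ is prunable.

*Assume that $A\not\sqsubseteq_{\mathcal T}B$.* Take a tree countermodel with all children present. We build a tree over the roles $r_j$ whose nodes carry $n+1$ bits, all equal to $1$ at the root. A node has $r_j$-children iff its bit $j$ is $1$. In these children, bit $j$ is $0$, the lower bits are $1$, and the higher bits are unchanged. A node is labeled with $Y_i$ or $Z_i$ according to whether bit $i$ is $1$ or $0$. It also receives the label that the countermodel assigns to its word with the indices erased.

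This is a model of $\mathcal S_0$ in which only the root satisfies $A'$, and the root does not satisfy $B$. Linking the roots of infinitely many copies by a $u$-path gives a tree model of $\mathcal S$. Every submodel contains the whole $u$-path, and so $\mathcal S$ is not prunable. ∎

## 4 A Trichotomy for Fixed Sets of Constraints

Until we state Theorem 4.1, $\mathcal S$ is a finite set of constraints that is not prunable. In particular, $R\neq\emptyset$, $k\geq1$, and every constraint has a premise. A node satisfies a constraint iff some premise has a witness at this node. We therefore have the following monotonicity property.

- **M** A node that satisfies $\mathcal S$ still does so after nodes are added to the tree or names are removed from labels.

### 4.1 Values and Gates

A node $x$ of a tree $\mathcal I$ is *alive* if $\mathcal I_x$ has a submodel. Let $\max(\mathcal I)$ be the pruning that consists of the nodes all of whose prefixes are alive.

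**Lemma 4.1.** *The tree $\max(\mathcal I)$ contains every submodel of $\mathcal I$, and it is itself a submodel unless it is empty.*

*Proof.* The first claim holds because subtrees of models are models. If $x\in\max(\mathcal I)$, then the subtree of $\max(\mathcal I)$ at $x$ is $\max(\mathcal I_x)$, which contains a submodel of $\mathcal I_x$. By M, the node $x$ satisfies $\mathcal S$ in $\max(\mathcal I)$. ∎

The *value* $\mathsf{val}(\mathcal I)$ is the type of $\max(\mathcal I)$. The set $\mathbb V$ of all values consists of $\mathbf 0=\emptyset$ and the types of tree models. Its greatest element is $\mathbf 1=\mathsf{At}$, the type of the full tree $R^*$ with empty labels. It is closed under union: overlay two models, intersect the labels at common nodes, and use M.

For each $t\in\mathbb V$, we fix a regular tree $\mathcal M_t$ with value $t$. For $t=\mathbf 0$, this is the empty tree. Otherwise, take a model of type $t$, and replace everything strictly below each node of depth $k$ by full trees with empty labels. By M, the result is a model of type $t$. This also shows that $\mathbb V$ is computable.

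Consider the tree formed by the root of $\mathcal I$ and the subtrees $\max(\mathcal I_r)$. By Lemma 4.1, it equals $\max(\mathcal I)$ if its root satisfies $\mathcal S$, and otherwise $\max(\mathcal I)$ is empty. Hence there are monotone operations $f_X:\mathbb V^R\to\mathbb V$, for $X\subseteq\Sigma$, with
$$\mathsf{val}(\mathcal I)=f_{\mathcal I(\epsilon)}\big((\mathsf{val}(\mathcal I_r))_{r\in R}\big).$$
We let $f_\dagger$ be the constant operation $\mathbf 0$.

A *context* is a term built from these operations, constants from $\mathbb V$, and variables that occur once each. Positions in a context are words over $R$. A context $c$ and values $\bar t$ for its variables describe a tree $c[\bar t]$ with value $c(\bar t)$. Here $f_X$ stands for a node labeled $X$, $f_\dagger$ for an empty subtree, and a value $t$ for $\mathcal M_t$.

The trichotomy rests on the fact that a long path transmits at most one bit.

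**Lemma 4.2.** *A context $c$ with a single variable, at depth greater than $k$, takes at most two values. If it takes two, then it has a subterm $c'$ such that $c'(t)\neq\mathbf 0$ iff $c(t)\neq c(\mathbf 0)$.*

*Proof.* Let $z$ be the position of the variable. If $z\notin\max(c[t])$, then $\max(c[t])$ is a pruning of $c[\mathbf 0]$, which in turn is a pruning of $c[t]$. Hence $\max(c[t])=\max(c[\mathbf 0])$.

If $z\in\max(c[t])$, then all prefixes of $z$ are alive. Whether any other node of depth at most $k$ is alive does not depend on $t$. All such $t$ thus give the same tree $\max(c[t])$ up to depth $k$, and hence the same value.

For $c'$, take the subterm at the shortest prefix of $z$ outside $\max(c[\mathbf 0])$. This position is absent or not alive in the first case, and it is alive in the second. ∎

**Definition 4.1.** A *test* is an upward-closed subset $U$ of $\mathbb V$. It is *proper* if $\mathbf 0\notin U$ and $\mathbf 1\in U$. Let $\mathcal U$ be a set of tests. An *AND gate* for $U$ over $\mathcal U$ is a context $c$ with two variables such that, for some $U_1,U_2\in\mathcal U$ and all $t_1,t_2\in\mathbb V$,
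$$c(t_1,t_2)\in U\quad\text{iff}\quad t_1\in U_1\text{ and }t_2\in U_2.$$
*OR gates* are defined with "or" in place of "and". A non-empty set $\mathcal U$ of proper tests is *alternating* if each of its members has both an AND gate and an OR gate over $\mathcal U$.

**Lemma 4.3.** *If there is an alternating set, then $\mathrm{Sub}(\mathcal S)$ is ExpTime-hard, even for concept names.*

*Proof.* Let $\mathcal U$ be alternating, and fix gates for its members. Every language in ExpTime is accepted by an alternating polynomial-space machine (Chandra et al. 1981). We may assume that all its computations halt and that every non-halting configuration has two successors.

For a configuration $\kappa$ and $U\in\mathcal U$, we define a term $\theta(\kappa,U)$ whose value is in $U$ iff $\kappa$ is accepting. For halting $\kappa$, it is $\mathbf 1$ or $\mathbf 0$. Otherwise, it is $c(\theta(\kappa_1,U_1),\theta(\kappa_2,U_2))$, where $\kappa_1,\kappa_2$ are the successors of $\kappa$. Here $c$, with tests $U_1,U_2$, is the AND gate for $U$ if $\kappa$ is universal, and the OR gate if $\kappa$ is existential.

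Fix $U_0\in\mathcal U$. Setting the second variable of its AND gate to $\mathbf 1$ gives a context under which the preimage of $U_0$ is again in $\mathcal U$. After $k+1$ such steps, we have a context $c$ with one variable, at depth greater than $k$, such that $U=c^{-1}(U_0)\in\mathcal U$. Since $U$ is proper, Lemma 4.2 yields a context $c'$ with $c'(t)\neq\mathbf 0$ iff $t\in U$.

Let $\kappa_0$ be the initial configuration. The tree described by $c'(\theta(\kappa_0,U))$ has a submodel iff the machine accepts. A generator for this tree can be computed in polynomial time. Its states consist of a configuration and a position in one of finitely many fixed contexts and regular trees. It remains to apply (1) with $w=\epsilon$. ∎

**Example 4.1.** For $\mathcal S_3$, let $U=\{t\mid A\in t\}$. This test says that the root is alive and not labeled with $A$. Writing the $r$-argument first, define
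$$g(a,b,c)=f_\emptyset(f_{\{A\}}(b,a),c),\qquad d(t)=f_\emptyset(\mathbf 0,t).$$
The $r$-child in $g$ is alive iff $a\in U$ or $\forall r.A\in b$. Moreover, $g(a,b,c)\in U$ iff $c\in U$, or this child is alive and $b\in U$. Finally, $d(t)\in U$ iff $t\in U$, and $\forall r.A\notin d(t)$. Thus $g(\mathbf 1,t_1,t_2)$ is an OR gate and $g(t_1,d(t_2),\mathbf 0)$ is an AND gate. The set $\{U\}$ is alternating, and $\mathrm{Sub}(\mathcal S_3)$ is ExpTime-complete.

### 4.2 Computing Values in Polynomial Space

We write $\mathsf{val}(G)$ for $\mathsf{val}(\mathcal I_G)$. A generator with $n$-bit states is *clocked* if $\lambda(q_0\cdot x)=\emptyset$ whenever $|x|\geq2^n$. In this case, all $G_x$ are clocked, and $\mathsf{val}(G_x)=\mathbf 1$ for $|x|\ge2^n$.

**Lemma 4.4.** *If values of clocked generators can be computed in polynomial space, then $\mathrm{Sub}(\mathcal S)$ is in PSpace.*

*Proof.* We first compute the value of an arbitrary generator $G$. Define $v_0(q)=\mathbf 1$ and $v_{i+1}(q)=f_{\lambda(q)}((v_i(q\cdot r))_r)$. This sequence decreases and reaches a fixpoint $v$ after at most $m2^n$ steps. By monotonicity, $\mathsf{val}(G)\subseteq v(q_0)$.

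Conversely, consider the pruning of $\mathcal I_G$ to the words all of whose prefixes $y$ satisfy $v(q_0\cdot y)\neq\mathbf 0$. Its subtree at a node $x$ has type $v(q_0\cdot x)$, so it is empty or a submodel. Hence $\mathsf{val}(G)=v(q_0)$. This is the value of the clocked generator that counts the depth and outputs $\emptyset$ from depth $m2^n$ on.

Now consider a question $Q\sqsubseteq_{\mathcal S\cup\mathcal H}\forall\sigma.B$. Set $\mathcal I(\epsilon)=\mathsf{cl}(\{Q\})$ and $\mathcal I(xr)=\mathsf{cl}(\mathsf{push}_r(\mathcal I(x)))$, and delete the nodes that contain $\bot$ together with their descendants. Every non-empty pruning of $\mathcal I$ is a model of $\mathcal H$. Conversely, every tree that is a model of $\mathcal H$ with $Q$ at the root arises from such a pruning by enlarging labels.

By M and Lemmas 2.1 and 4.1, the subsumption fails iff $\sigma\in\max(\mathcal I)$ and $B\notin\mathcal I(\sigma)$. Whether a prefix of $\sigma$ is alive depends only on the restriction of its subtree to $\Sigma$ and $R$. This restriction has a generator whose states are sets of names, and which is computable in polynomial time. ∎

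We shall compute values one test at a time. For the induction to work, each answer must come with bounds on the value that certify it.

**Definition 4.2.** A test $U$ is *easy* if there is a polynomial-space algorithm that, given a clocked generator $G$, computes $t^-,t^+\in\mathbb V$ such that $t^-\subseteq\mathsf{val}(G)\subseteq t^+$, and $t^-\in U$ iff $t^+\in U$.

**Lemma 4.5.** *Assume that all tests outside $\mathcal U$ are easy. If a proper test $U$ has no AND gate over $\mathcal U$, or no OR gate over $\mathcal U$, then $U$ is easy.*

*Proof.* All gates in this proof are over $\mathcal U$. Run the algorithms for all tests outside $\mathcal U$ on a clocked generator $G$. Let $\mathsf{lo}(G)$ be the union of the lower bounds, and let $\mathsf{hi}(G)$ be the greatest value contained in all upper bounds. Then $\mathsf{lo}(G)\subseteq\mathsf{val}(G)\subseteq\mathsf{hi}(G)$, and
$$\text{every test that contains }\mathsf{hi}(G)\text{ but not }\mathsf{lo}(G)\text{ belongs to }\mathcal U.\tag{2}$$

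Let $\Phi_G^\ell$ be the context with the operation $f_{\lambda(q_0\cdot x)}$ at each position $x$ of length less than $\ell$, and with variables at all positions in $R^\ell$. A *point* is a tuple $p\in\mathbb V^{R^\ell}$ with $\mathsf{lo}(G_\pi)\subseteq p_\pi\subseteq\mathsf{hi}(G_\pi)$ for all $\pi\in R^\ell$. Points are ordered componentwise. The *actual point* is given by $p_\pi=\mathsf{val}(G_\pi)$, and $\Phi_G^\ell$ maps it to $\mathsf{val}(G)$. We only use constant $\ell$, so all points can be listed in polynomial space.

**Claim.** *Let $h\geq1$ and $\ell=h+k+1$. Let $\Psi$ be a context with variables exactly at the positions in $R^\ell$, and let $V$ be a test.*

- *(a) If $V$ has no AND gate and $p$ is a minimal point with $\Psi(p)\in V$, then all $\pi$ with $p_\pi\neq\mathsf{lo}(G_\pi)$ have the same prefix of length $h$.*
- *(b) If $V$ has no OR gate and $p$ is a maximal point with $\Psi(p)\notin V$, then all $\pi$ with $p_\pi\neq\mathsf{hi}(G_\pi)$ have the same prefix of length $h$.*

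Suppose that two positions $\pi_1,\pi_2$ violate (a) or (b). Fix all other variables as in $p$. The resulting context has the form $c(t_1,t_2)=c_0(w_1(t_1),w_2(t_2))$, where $w_i$ is the subterm at the prefix of $\pi_i$ of length $h$. By Lemma 4.2, each $w_i$ takes at most two values.

In case (a), minimality gives $w_i(\mathsf{lo}(G_{\pi_i}))\subsetneq w_i(p_{\pi_i})$. In case (b), maximality gives $w_i(p_{\pi_i})\subsetneq w_i(\mathsf{hi}(G_{\pi_i}))$. Let $U_i$ be the set of arguments on which $w_i$ takes its larger value. This is a test, and it belongs to $\mathcal U$ by (2).

In case (a), the value of $c$ is in $V$ if both $w_i$ take their larger values. By minimality and monotonicity, it is outside $V$ otherwise. So $c$ is an AND gate for $V$. In case (b), the value of $c$ is outside $V$ exactly if both $w_i$ take their smaller values, so $c$ is an OR gate. This proves the claim.

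*Step 1: deciding whether $\mathsf{val}(G)\in U$.* Assume first that $U$ has no AND gate. Let $\mathsf{lo}^*(G)$ be the value of $\Phi_G^{k+1}$ at the least point. Let $c_{G,r}$ be the context that applies $f_{\lambda(q_0)}$ to a variable in argument $r$ and to the constants $\mathsf{lo}^*(G_s)$ in the arguments $s\neq r$. We extend this to words by $c_{G,xr}=c_{G,x}\circ c_{G_x,r}$, where $c_{G,\epsilon}$ is the identity. By monotonicity,
$$c_{G,x}(\mathsf{val}(G_x))\subseteq\mathsf{val}(G).\tag{3}$$

Suppose that $\mathsf{val}(G)\in V$ for a test $V$ without an AND gate. Choose a minimal point $p$ below the actual point with $\Phi_G^{k+2}(p)\in V$. By part (a) of the claim with $h=1$, it differs from the least point only below one child $r$. Hence $c_{G,r}(\mathsf{val}(G_r))\in V$. The test $c_{G,r}^{-1}(V)$ has no AND gate either, since composing such a gate with $c_{G,r}$ would give one for $V$. We can therefore repeat the argument with $G_r$.

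Since $G$ is clocked, this and (3) show that
$$\mathsf{val}(G)\in U\quad\text{iff}\quad c_{G,x}(\mathbf 1)\in U\text{ for some }x\text{ of length }2^n.$$
We can guess $x$ letter by letter, storing only a state, a counter, and the table of the function $c_{G,x}$. By Savitch's theorem, the set of all these values $c_{G,x}(\mathbf 1)$ is computable in polynomial space. This decides the test. If the answer is positive, then a value $t^-=c_{G,x}(\mathbf 1)\in U$ and $t^+=\mathbf 1$ are the required bounds.

If $U$ has no OR gate, we define the contexts using the greatest point and apply part (b). The inclusion (3) is reversed, and $\mathsf{val}(G)\notin U$ iff $c_{G,x}(\mathbf 1)\notin U$ for some $x$ of length $2^n$. This again decides the test. If the answer is negative, we take $t^-=\mathbf 0$ and such a value as $t^+$.

Two cases still lack bounds. For $W\subseteq R^{\le k}$, let $\mathsf{tp}(W)$ be the set of atoms in $\mathsf{At}$ that have a witness in $W$ at the root of $\mathcal I_G$.

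*Step 2: $U$ has no OR gate and $\mathsf{val}(G)\in U$.* For prefix-closed $W\subseteq R^{\le k}$, let $G|W$ be a clocked generator that outputs $\dagger$ on the words in $R^{\le k}\setminus W$ and otherwise behaves like $G$. Using Step 1, we find a minimal $W$ with $\mathsf{val}(G|W)\in U$.

Let $W'=\max(\mathcal I_{G|W})\cap R^{\le k}$. Then $G|W'$ has the same value as $G|W$, so $W'=W$ by minimality. Thus $\mathsf{tp}(W)=\mathsf{val}(G|W)\subseteq\mathsf{val}(G)$. We return $t^-=\mathsf{tp}(W)$ and $t^+=\mathbf 1$.

*Step 3: $U$ has no AND gate and $\mathsf{val}(G)\notin U$.* Let $\Phi=\Phi_G^{2k+1}$, and let $Z$ be the set of points $p$ with $\Phi(p)\notin U$. We return
$$t^-=\mathbf 0,\qquad t^+=\bigcup_{p\in Z}\Phi(p).$$
Since $Z$ contains the actual point, $\mathsf{val}(G)\subseteq t^+$. It remains to show that $t^+\notin U$. Assume the contrary.

Set $W(p)=\max(\Phi[p])\cap R^{\le k}$, so that $\Phi(p)=\mathsf{tp}(W(p))$, and let $W=\bigcup_{p\in Z}W(p)$. Obtain $\Psi$ from $\Phi$ by placing $f_\dagger$ at all positions in $R^{\le k}\setminus W$. For $p\in Z$, this deletes no node of $\max(\Phi[p])$, so $\Psi(p)=\Phi(p)$. The value of $\Psi$ at the greatest point therefore contains $t^+$ and belongs to $U$.

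Choose a minimal point $p'$ with $\Psi(p')\in U$. By part (a) of the claim with $h=k$, there is a word $z\in R^k$ such that $p'$ agrees with the least point at all positions not below $z$. The set $W'=\max(\Psi[p'])\cap R^{\le k}$ is contained in $W$, and it is non-empty since $U$ is proper. Let $y$ be the longest prefix of $z$ in $W'$, and choose $p\in Z$ with $y\in W(p)$.

We show that every $x\in W'$ is alive in $\Phi[p]$. If $x$ is a prefix of $z$, then it is a prefix of $y\in W(p)$, and we are done. Otherwise, no position below $x$ is below $z$. Then $p'_\pi=\mathsf{lo}(G_\pi)\subseteq p_\pi$ for all $\pi$ below $x$. Since $x$ is alive in $\Psi[p']$, monotonicity shows that it is alive in $\Phi[p]$.

As $W'$ is prefix-closed, we obtain $W'\subseteq W(p)$. Hence $\Phi(p)\supseteq\mathsf{tp}(W')=\Psi(p')\in U$, which contradicts $p\in Z$. ∎

**Theorem 4.1.** *Let $\mathcal S$ be any finite set of constraints.*

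1. *If $\mathcal S$ is prunable, then $\mathrm{Sub}(\mathcal S)$ is in PTime.*
2. *If $\mathcal S$ is not prunable and has no alternating set, then $\mathrm{Sub}(\mathcal S)$ is PSpace-complete.*
3. *Otherwise, $\mathrm{Sub}(\mathcal S)$ is ExpTime-complete.*

*Both lower bounds hold for subsumption between concept names, and it is decidable which case applies.*

*Proof.* Cases 1 and 3 follow from Theorem 3.1 and Lemma 4.3.

For case 2, start with the set $\mathcal U$ of all proper tests. The other two tests, $\emptyset$ and $\mathbb V$, are trivially easy. As long as some member of $\mathcal U$ lacks an AND gate or an OR gate over $\mathcal U$, remove it. By Lemma 4.5, all removed tests are easy. Since there is no alternating set, the process ends with $\mathcal U=\emptyset$, after a number of rounds that depends only on $\mathcal S$. In particular, the tests $\{t\mid\alpha\in t\}$ for $\alpha\in\mathsf{At}$ are easy, and Lemma 4.4 applies.

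PSpace-hardness follows from Theorem 3.1. Consider the model $\mathcal I$ and the node $w$ in its proof. If the subtrees at all prefixes of $w$ had finite submodels, then by M their union would be a finite submodel containing $w$. We may thus replace $\mathcal I$ by one of these subtrees and take $w=\epsilon$.

Finally, prunability is decidable by Theorem 3.2. The finitely many functions defined by contexts with at most two variables can be computed by saturation. The existence of an alternating set is therefore decidable as well. ∎

**Example 4.2.** For $\mathcal S_2$, a node is alive iff it starts an infinite path on which no later node is labeled with $A$. On generators, this can be checked in polynomial space, and so values can be computed in polynomial space. By Lemma 4.4 and Theorem 3.1, $\mathrm{Sub}(\mathcal S_2)$ is PSpace-complete.

## 5 Fixed TBoxes Beyond Constraints

If the fixed GCIs may have concept names as conclusions, then a long path can transmit more than one bit. We show that algebraic properties then become relevant. For a finite group $\Gamma$, let $\mathcal S_\Gamma$ consist of the GCIs
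$$\forall r.A_g\sqcap\forall s.A_h\sqsubseteq A_{gh},\qquad A_g\sqcap A_h\sqsubseteq\bot\ \ (g\neq h),\qquad\forall r.\bot\sqsubseteq\bot,\qquad\forall s.\bot\sqsubseteq\bot,$$
where $g,h\in\Gamma$. We use the theorem of Beaudry et al. (1997) that circuits with constants and multiplication gates over a fixed finite solvable group can be evaluated in $\mathrm{DET}\subseteq\mathrm{NC}^2$, and hence in polylogarithmic space.

**Theorem 5.1.** *The problem $\mathrm{Sub}(\mathcal S_\Gamma)$ is PSpace-complete if the finite group $\Gamma$ is solvable, and ExpTime-complete otherwise.*

*Proof.* The TBox $\mathcal S_\Gamma$ has a tree model, but no finite one. The problem is thus PSpace-hard by Theorem 3.1.

*Assume that $\Gamma$ is solvable.* Consider a question $Q\sqsubseteq_{\mathcal S_\Gamma\cup\mathcal H}\forall\sigma.B$. We define a partial function $v$ from sets of names to $\Gamma$. If $\mathsf{cl}(L)$ contains some $A_g$, then $v(L)$ is the first such $g$ in a fixed order. Otherwise,
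$$v(L)=v(\mathsf{push}_r(\mathsf{cl}(L)))\cdot v(\mathsf{push}_s(\mathsf{cl}(L))),$$
and $v(L)$ is undefined if this recursion does not terminate.

Non-termination means that a cycle is reachable, which can be checked in polynomial space. The sets on which $v$ is defined form a circuit over $\Gamma$ of exponential size, which can be output in polynomial space. By the cited theorem, $v$ is computable in polynomial space. Moreover, in a model of $\mathcal S_\Gamma\cup\mathcal H$, every element that satisfies all names in $L$ satisfies $A_{v(L)}$, provided that $v(L)$ is defined. This follows by induction on the recursion.

Let $e(L)=\mathsf{cl}(L\cup\{A_{v(L)}\})$ if $v(L)$ is defined, and $e(L)=\mathsf{cl}(L)$ otherwise. Let $\mathcal J$ have the nodes $\rho\pi$, where $\rho$ is a prefix of $\sigma$ and $\pi\in\{r,s\}^*$. Its labels are $\mathcal J(\epsilon)=e(\{Q\})$ and $\mathcal J(xu)=e(\mathsf{push}_u(\mathcal J(x)))$ for roles $u$. We claim that $\mathcal J$ is a countermodel if there is any.

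Let the tree $\mathcal I$ be a countermodel. It contains all nodes of $\mathcal J$, and $\mathcal J(x)\subseteq\mathcal I(x)$ by induction on $|x|$. Thus $B\notin\mathcal J(\sigma)$, and no label of $\mathcal J$ contains $\bot$ or two different names $A_g$. By construction, $\mathcal J$ then satisfies $\mathcal H$, and only the multiplication GCIs remain to be checked.

Suppose that $\mathcal J(x)=e(L)$, $A_g\in\mathcal J(xr)$, and $A_h\in\mathcal J(xs)$. If $v(L)$ were undefined, then $v$ would be undefined on the set pushed to one of the two children. The label of this child would contain none of the names $A_{g'}$, a contradiction. Hence $A_{v(L)}\in\mathcal J(x)$. Since $\mathcal I(x)$ contains both $A_{v(L)}$ and $A_{gh}$, we have $v(L)=gh$. This proves the claim.

A violation in $\mathcal J$ can be found by guessing a path while storing only the current label and a position in $\sigma$. The problem is therefore in PSpace.

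*Assume that $\Gamma$ is not solvable.* We use the commutator construction of Barrington (1989). The group $\Gamma$ has a non-trivial subgroup $K$ with $K=[K,K]$. For each $g\in K$, fix a representation $g=\prod_i a_i^{-1}b_i^{-1}a_ib_i$ with $a_i,b_i\in K$.

Take an alternating machine as in Lemma 4.3. We define group terms $\theta^+(\kappa,g)$ and $\theta^-(\kappa,g)$. The first has value $g$ if $\kappa$ is accepting, the second has value $g$ if $\kappa$ is rejecting, and otherwise they have value $1$. For halting $\kappa$, they are constants. For universal $\kappa$, we set
$$\theta^+(\kappa,g)=\prod_i\theta^+(\kappa_1,a_i^{-1})\,\theta^+(\kappa_2,b_i^{-1})\,\theta^+(\kappa_1,a_i)\,\theta^+(\kappa_2,b_i)$$
and $\theta^-(\kappa,g)=g\cdot\theta^+(\kappa,g^{-1})$, with a fixed bracketing. For existential $\kappa$, we exchange $\theta^+$ and $\theta^-$.

Fix $g\in K\setminus\{1\}$. Consider the full binary tree in which each leaf position of $\theta^+(\kappa_0,g)$ with constant $h$ has label $\{A_h\}$, and all other labels are empty. As in Lemma 4.3, a generator $G$ for it can be computed in polynomial time.

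By Lemma 2.2 and the multiplication GCIs, $\mathcal S_\Gamma\cup\mathcal H_G$ entails $Q\sqsubseteq A_h$ for the value $h$ of the term. Labeling every position of the term with the value of its subterm gives a model of $\mathcal S_\Gamma$, so this holds for no other $h$. Hence $Q\sqsubseteq_{\mathcal S_\Gamma\cup\mathcal H_G}A_g$ iff the machine accepts. ∎

## 6 Conclusions

We have shown that subsumption w.r.t. Horn-$\mathcal{FL}_0$ TBoxes with top and bottom stays tractable when a fixed prunable $\mathcal{FL}_\bot$ TBox is added, and that every other fixed $\mathcal{FL}_\bot$ TBox makes it PSpace-hard. For fixed sets of constraints, the three complexities found by Baader et al. (2022) are exhaustive. The ExpTime lower bound for Horn-$\mathcal{FL}_\bot^+$ already holds with a single fixed constraint.

For arbitrary non-prunable $\mathcal{FL}_\bot$ TBoxes, we have not determined the exact complexity. Theorem 5.1 suggests a connection with the classification of circuit evaluation over finite algebras, a question raised by Ganardi et al. (2016). We also do not know the exact complexity of distinguishing cases 2 and 3 of Theorem 4.1. Finally, our proofs rely on models with at most one successor per role, so an extension to fixed $\mathcal{ALC}$ TBoxes would need further ideas.

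## References

Baader, F., Brandt, S., and Lutz, C. 2005. Pushing the $\mathcal{EL}$ envelope. In *Proc. IJCAI 2005*.

Baader, F., Koopmann, P., Michel, F., Turhan, A.-Y., and Zarrieß, B. 2022. Efficient TBox reasoning with value restrictions using the $\mathcal{FL}_o\mathit{wer}$ reasoner. *Theory and Practice of Logic Programming 22*. Cited with the numbering of arXiv:2107.12877.

Barrington, D. A. 1989. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *Journal of Computer and System Sciences 38*.

Beaudry, M., McKenzie, P., Péladeau, P., and Thérien, D. 1997. Finite monoids: From word to circuit evaluation. *SIAM Journal on Computing 26*.

Chandra, A. K., Kozen, D. C., and Stockmeyer, L. J. 1981. Alternation. *Journal of the ACM 28*.

Ganardi, M., Hucke, D., König, D., and Lohrey, M. 2016. Circuit evaluation for finite semirings. arXiv:1602.04560.

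Henne, M., Morawska, B., and Parys, P. 2026. Subsumption in $\mathcal{FL}_{\bot\mathit{reg}}$ with TBoxes is in ExpTime. arXiv:2605.13553.

Hofmann, M. 2005. Proof-theoretic approach to description-logic. In *Proc. LICS 2005*.

Krötzsch, M., Rudolph, S., and Hitzler, P. 2007. Complexity boundaries for Horn description logics. In *Proc. AAAI 2007*.

Lutz, C. and Sabellek, L. 2019. A complete classification of the complexity and rewritability of ontology-mediated queries based on the description logic $\mathcal{EL}$. arXiv:1904.12533.

Pratt, V. R. 1979. Models of program logics. In *Proc. FOCS 1979*.
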